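# UCT Sampling Can Drive Robust Adaptive Monte Carlo Planning to a Dominated Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust Adaptive Monte Carlo Planning (RAMCP) plans against an adversary who perturbs the prior over models. It simulates every action at every iteration, and its authors asked whether its convergence guarantee can survive selective sampling such as UCT. We study the direct combination, in which each iteration simulates one optimistic policy and those simulations update both the tree and the adversary. For every small $\epsilon$ we construct a two-model problem of horizon two, with returns in $[0,1]$ and optimal value at least $1-3\epsilon$, on which the output converges almost surely to a policy worth less than $3\epsilon$ under both models. The same problem defeats UCT, polynomial UCT and PUCT for every positive exploration constant. Some positive loss occurs for every polytopic coherent risk metric other than an expectation. Conversely, UCT converges on every finite problem if it is combined with vanishing forced exploration, inverse-probability weights and dynamic programming backups.

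## Introduction

A physician who is unsure which of several models describes a patient may also be unsure how likely each model is. Sharma et al. (2019) address this situation by maximizing a coherent risk metric of the expected return across models. Their algorithm, RAMCP, grows a single search tree while an adversary repeatedly reweights the models, so that no simulation has to be discarded when the belief changes.

Each iteration of RAMCP enumerates all action sequences. Risk-neutral Bayes-adaptive planners avoid this cost by using UCT to concentrate on promising actions (Kocsis and Szepesvári 2006; Guez, Silver, and Dayan 2013). Sharma et al. leave open whether RAMCP can do the same. There is reason to hope so: UCT tries every action infinitely often, its bonus vanishes on the actions it uses most, and fictitious play tolerates vanishing errors.

We show that the direct combination can lose almost the entire range of returns. The adversary's belief influences when an action is sampled, so different actions are evaluated under different beliefs. This bias can persist forever.

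**Contributions.** We prove three results. The first two concern the algorithm and the class of sampling rules defined in the Problem Statement. First, we give one small problem on which every rule in the class converges almost surely to a policy that is nearly worthless under every model. The failure survives small perturbations of the problem and a small constant fraction of exhaustive iterations. Second, we construct a failing problem for every polytopic risk envelope with more than one point. Third, we show that an importance-weighting correction to RAMCP-F restores convergence for a rule that fails without it.

## Background

An agent acts in a finite MDP with a finite horizon, whose transitions follow one of $M$ models $\theta_1,\dots,\theta_M$. Let $V_i(\pi)$ be the expected return of a history-dependent policy $\pi$ under $\theta_i$.

**Risk over Models.** A polytopic coherent risk metric (Artzner et al. 1999) and a prior determine a polytope $\mathcal P$ of beliefs. The objective is

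$$\rho(\pi)=\min_{b\in\mathcal P}\sum_i b(i)V_i(\pi).$$

The metric is an expectation exactly when $\mathcal P$ is a point. For two equally likely models and $\mathrm{CVaR}_\alpha$ with $\alpha\le 1/2$, the polytope is the whole simplex and $\rho=\min(V_1,V_2)$.

**Weighted Tree Estimates.** RAMCP simulates each model once per iteration, and gives model $i$ the weight $w_i=Mb(i)$, where $b$ is the adversary's current belief. RAMCP-F computes action values $Q$ by dynamic programming on weighted transition counts. RAMCP-I keeps running averages of weighted returns.

## Problem Statement

We replace RAMCP's loop over actions by an index rule. Let $U_k(i)$ be the sum of the returns reported for model $i$ before iteration $k$. Iteration $k=0,1,\dots$ proceeds as follows.

1. The adversary chooses a vertex $b_k$ of $\mathcal P$ minimizing $\langle b,U_k\rangle$. The initial belief $b_0\in\mathcal P$ is arbitrary.
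2. The agent chooses $\pi_k(h)\in\arg\max_a\{Q_k(h,a)+B_k(h,a)\}$ at each history $h$, where $B_k\ge0$ is an exploration bonus.
3. The policy $\pi_k$ is simulated once in each model, independently. The return in model $i$ is added to $U(i)$, and the trajectory is recorded in the tree with weight $Mb_k(i)$.

Ties may be broken in any way, including at random. The output $\bar\pi_k$ is the uniform mixture of $\pi_0,\dots,\pi_{k-1}$.

Before seeing the outcomes of an iteration, the rule may also declare it *exploratory*. It then simulates any nonempty set of actions at each history, records all of them, and reports one of the simulated returns for each model. This allows forced random exploration as well as exhaustive sweeps.

Our examples are *two-stage problems*. The initial state has one action, pays nothing, and leads to a random second state. One more action ends the episode with reward 0 or 1. Two second states, $g=1,2$, offer a choice between actions $A$ and $C$. Any other second state has one action.

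In such a problem both estimators take the form

$$Q_k(g,a)=Y_k(g,a)/n_k(g,a),$$

with $0/0=0$. Here $Y$ is the sum of weighted rewards. The count $n$ is the sum of weights in RAMCP-F and the number of visits in RAMCP-I.

**Definition 1 (Selective Rule).** A sampling rule is *$\tau$-selective* if the following hold almost surely.

- **(S1)** Every count $n_k(g,a)$ tends to infinity.
- **(S2)** For all large $k$, if $n_k(g,a)\ge\tau k$, then $B_k(g,a)\le\tau$ and $|B_{k+1}(g,a)-B_k(g,a)|\le\tau/k$.
- **(S3)** For all large $k$, at most $\tau k$ of the first $k$ iterations are exploratory.

The rule is *selective* if it is $\tau$-selective for every $\tau>0$.

Writing $n$ and $N$ for the counts of an action and of its state, in visits or in weights, three standard bonuses are

$$c\sqrt{\ln N/n},\qquad cN^{1/4}/\sqrt n,\qquad c\sqrt N/(1+n).$$

These are UCT, polynomial UCT (Shah, Xie, and Xu 2020) and PUCT (Silver et al. 2017). On our examples, each is selective for every $c>0$, with any initialization that tries each action. Indeed, when $n$ is of order $k$, the bonus is $o(1)$ and its relative change per iteration is $O(1/k)$. An action chosen only finitely often would have a diverging bonus while the other action's index stayed bounded, which is impossible.

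## Approach

We first describe the main example, and then explain informally why it works.

### A Patient Treatment Problem

The models $\theta_1$ and $\theta_2$ are two diseases, and $\rho=\min(V_1,V_2)$. Fix $0<\epsilon\le1/10$. The first step is a diagnostic test: under $\theta_i$ it leads to state $i$ with probability $1-\epsilon$, and to the other state otherwise. The agent then chooses an aggressive treatment $A$ or a cautious treatment $C$. A cure pays 1 and has the following probability.

| Treatment | Test correct | Test wrong |
|---|---|---|
| $C$ at either state | $3\epsilon$ | $2\epsilon$ |
| $A$ at state 1 | $1-\epsilon$ | $\epsilon$ |
| $A$ at state 2 | $1-2\epsilon$ | $\epsilon$ |

Always choosing $A$ earns at least $1-3\epsilon$ under both models. The policy $\pi^C$ that always chooses $C$ earns $3\epsilon-\epsilon^2$ under both.

The policy $\pi^C$ would be optimal if nature could choose the model anew after seeing the test result. It is thus the solution of the classical robust MDP (Nilim and El Ghaoui 2005), whose conservatism RAMCP was designed to avoid.

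### Why Optimism Fails

When $A$ is used at both states, $\theta_2$ is slightly worse, and the adversary selects it. All the weight arriving at state 1 then comes from misdiagnosed patients. The estimate of $A$ there falls until $C$ takes over.

This makes $\theta_1$ the worse model, so the adversary switches. An exhaustive search would now see that $A$ is excellent at state 1. A selective search sees only that $C$ has improved, and keeps it. Meanwhile state 2 receives the misdiagnosed patients and also turns to $C$.

The bonus eventually revives $A$, but only after its count has become small relative to $k$. Because $\pi^C$ has equal value under the two models, little imbalance accumulates during the wait. The adversary therefore ends the revival within $o(k)$ iterations.

The proof must exclude every other behavior, including rapid switching near the true equilibrium. It does so with a potential function that combines the adversary's imbalance with the lead of $C$ at state 1.

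## Main Results

Theorems 1 and 2 hold for both the RAMCP-F and the RAMCP-I estimator.

**Theorem 1 (Convergence to a Dominated Policy).** *Fix $0<\epsilon\le1/10$, and run the algorithm of the Problem Statement on the patient treatment problem.*

*(a) Under every selective rule, $\bar\pi_k\to\pi^C$ almost surely. Hence $\rho(\bar\pi_k)\to3\epsilon-\epsilon^2$, although $\max_\pi\rho(\pi)\ge1-3\epsilon$.*

*(b) For every $\delta>0$ there is $\tau>0$ with the following property. If the test and cure probabilities are changed by at most $\tau$, and the rule is $\tau$-selective, then almost surely $\limsup_k\bar\pi_k(A\mid g)\le\delta$ for $g=1,2$.*

Part (b) is a lower bound on exploration: with any of the standard bonuses, adding exhaustive sweeps cannot restore convergence unless their upper density exceeds a positive constant depending on $\epsilon$.

Part (a) also applies to other customary outputs. Action $A$ receives $o(k)$ visits, so visit frequencies and the most visited action both give $\pi^C$. Under the three standard bonuses, $A$ eventually has the larger bonus, so it is selected whenever it is greedy. The average of the greedy policies therefore converges to $\pi^C$ too.

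**Theorem 2 (Every Nontrivial Risk Envelope).** *For every polytope $\mathcal P$ of beliefs with more than one point, there is a two-stage problem on which, under every selective rule, $\bar\pi_k$ converges almost surely to one fixed policy that is strictly suboptimal for $\rho$.*

To repair the algorithm, consider UCT on unweighted visit counts, with untried actions first. In iteration $k$, with probability $(k+2)^{-1/2}$, simulate a uniformly random deterministic policy in place of $\pi_k$. This rule is selective, so Theorem 1 applies to it.

Let $p_k(ha)$ be the probability, given the past and $\pi_k$, that the simulated policy prescribes all the actions in $ha$. The *corrected update* records a transition $has'$ in model $i$ by adding $w_i/p_k(ha)$ to the weights $W(ha)$ and $W(has')$.

**Theorem 3 (Convergence with Corrected Weights).** *Use this rule with any $c>0$ and the corrected update. Compute $Q$ by dynamic programming with transition estimates $W(has')/W(ha)$. Then, for every finite problem of finite horizon and every polytope $\mathcal P$, we have $\rho(\bar\pi_k)\to\max_\pi\rho(\pi)$ almost surely.*

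The proofs are in the appendix.

## Related Work

The closest negative results concern simultaneous-move games. Shafiei, Sturtevant, and Schaeffer (2009) show that UCT self-play can settle away from equilibrium in a matrix game. Their example relies on synchronized deterministic choices, and Bošanský et al. (2016) report better behavior with random tie-breaking. Kovařík and Lisý (2020) design a Hannan-consistent rule under which tree search converges outside the set of $1/5$-equilibria. They identify the correlation between sampling and payoffs as the cause, and the same kind of bias is at work here. Theorem 1 treats a whole class of standard rules on one noisy problem, with arbitrary tie-breaking. It also identifies the limit, whose loss is nearly the largest possible.

In single-agent trees, UCT and its variants can be extremely slow (Coquelin and Munos 2007; Orseau and Munos 2024). Those bounds concern long transients in deep trees, whereas our failure is permanent at depth two. Dam et al. (2025) prove convergence of a robust variant of polynomial UCT when ambiguity is specified separately for each state and action. Rigter, Lacerda, and Hawes (2021) use optimistic search for the CVaR of the total return. Both objectives differ from RAMCP's, in which one hidden belief couples all the nodes.

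Learners that update only the chosen action are known to drift toward caution. Sarin and Vahid (1999) obtain maxmin choice for a myopic learner with a constant step size, and Denrell and March (2001) call the general bias the hot stove effect. We obtain a maxmin limit despite averaging, optimism and infinite exploration.

The correction in Theorem 3 is the importance weighting of Monte Carlo counterfactual regret minimization (Lanctot et al. 2009). Its proof follows the fictitious play argument of Sharma et al. (2019). We include it to locate the source of the failure.

## Discussion & Conclusions

RAMCP's weights account for how models are sampled, but not for how actions are sampled. This is harmless under exhaustive search. Under the selective rules studied here it can cost almost everything, and correcting the weights restores convergence of RAMCP-F.

Our results are asymptotic, and we have not optimized the constant $\tau$. The negative results assume that the policy is fixed within an iteration and that the adversary sees the simulated returns. They do not cover an adversary fed by separate greedy rollouts, or randomized selection such as Exp3. A finite-time analysis of the corrected algorithm also remains open.

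## A. Proofs of Theorems 1 and 2

### A.1 Traps

We first isolate the properties that the argument uses. Given distinct vertices $b^1,b^2$ of $\mathcal P$, define the imbalance

$$D_k=\langle b^1-b^2,U_k\rangle.$$

We write $\Delta$ for the change in one iteration, so $|\Delta D|\le1$.

**Definition 2 (Trap).** A two-stage problem, together with an estimator, is a *trap* if the following hold.

- **(P1)** Under every sampling rule, almost surely $b_k\in\{b^1,b^2\}$ for all large $k$. This remains true after small changes to the problem's probabilities.
- **(P2)** If an action is simulated at state $g$ under belief $b^g$, then $\mathbb E\Delta n=\nu^+$, and $\mathbb E\Delta Y$ equals $\nu^+q^+$ for $C$ and $\nu^+r_g^+$ for $A$. Under the other belief the same holds with superscript $-$. The constants satisfy $\nu^\pm>0$, $q^+<1$, and
$$r_g^-<q^-<q^+<r_g^+,\qquad \nu^-(q^+-r_g^-)\le\tfrac23\,\nu^+(r_g^+-q^+).$$
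- **(P3)** There are $\kappa_1>\kappa_2>0$ such that simulating $\pi$ gives
$$\mathbb E\Delta D=\kappa_1\mathbf 1\{\pi(1)=A\}-\kappa_2\mathbf 1\{\pi(2)=A\}.$$
- **(P4)** In every model, states 1 and 2 have positive probability, and all reward probabilities there lie in $(0,1)$.

Let $m_g(k)$ be the number of $j<k$ with $\pi_j(g)=A$.

**Proposition 4.** *For every trap and $\delta>0$ there is $\tau>0$ such that the following holds. If the trap's probabilities are changed by at most $\tau$ and the rule is $\tau$-selective, then almost surely $\limsup_k m_g(k)/k\le\delta$ for $g=1,2$.*

**Conventions.** For each iteration $k$, draw an outcome $\omega_k$ that lists, for every model, the second state and a reward for each action there. These outcomes are i.i.d., and the choices in iteration $k$ are made before $\omega_k$ is drawn.

Call an iteration *exceptional* if it is exploratory or $b_k\notin\{b^1,b^2\}$, and *ordinary* otherwise. Define the *regime* $\sigma_k\in\{1,2\}$ by $b_k=b^{\sigma_k}$. If $b_k$ is neither vertex, take $\sigma_k=1$ exactly when $D_k\le0$. Thus $D_k\le0$ in regime 1 and $D_k\ge0$ in regime 2.

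All statements below hold almost surely, and "large" means beyond a finite random time. We choose parameters in the order $\eta,d,T,\tau$. The notation $O(\tau k)$ denotes a quantity bounded in absolute value by a constant times $\tau k$ for large $k$. The constant is deterministic. It may depend on the trap and on $\eta,d,T$, but not on $\tau$ or the rule. In particular, $o(k)$ terms are $O(\tau k)$.

We repeatedly use the strong law for bounded martingale differences. Over any set of iterations selected before their outcomes, it lets us replace increments by the means in (P2) and (P3) for the policies $\pi_j$. The total error up to time $k$, including exceptional iterations and the perturbation, is $O(\tau k)$.

### A.2 Counting Iterations

Write $m_g=x_g+y_g$, where $x_g$ counts the iterations in regime $g$ and $y_g$ those in the other regime. Then

$$n_k(g,A)=\nu^+x_g+\nu^-y_g+O(\tau k),\qquad Y_k(g,A)=\nu^+r_g^+x_g+\nu^-r_g^-y_g+O(\tau k),\tag{1}$$

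$$D_k=\kappa_1m_1-\kappa_2m_2+O(\tau k).\tag{2}$$

By (S1), $C$ is simulated at $g$ in infinitely many iterations. Property (P2) applies to all but finitely many of them, whether exploratory or not. The strong law along this subsequence gives, for large $k$,

$$q^--O(\tau)\le Q_k(g,C)\le q^++O(\tau).\tag{3}$$

Write $[u]_+=\max(u,0)$.

**Lemma 5 (Counting Bounds).** *There is a constant $L\ge1$, depending only on the trap, such that*

*(a) $\kappa_1y_1-\kappa_2x_2\le[D_k]_++O(\tau k)$ and $\kappa_2y_2-\kappa_1x_1\le[-D_k]_++O(\tau k)$;*

*(b) $m_g\le Lx_g+O(\tau k)$;*

*(c) $m_2\le Lm_1+O(\tau k)$.*

*Proof.* (a) The indicator $\mathbf 1\{\sigma_j=2\}$ is a subgradient of $[\cdot]_+$ at $D_j$. Hence

$$\sum_{j<k}\mathbf 1\{\sigma_j=2\}\Delta D_j\le[D_k]_+.$$

By (P3), the sum is $\kappa_1y_1-\kappa_2x_2+O(\tau k)$. The second inequality follows in the same way from $-D$.

(b) Let $j<k$ be the last time with $\pi_j(g)=A$. We may assume that $j$ exists and is large, since otherwise $m_g(k)$ is bounded. If $n_j(g,A)<\tau j$, then (1) gives $m_g(j)=O(\tau j)$.

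Otherwise (S2) and (3) give $Q_j(g,A)\ge Q_j(g,C)-\tau\ge q^--O(\tau)$. Multiplying by $n_j(g,A)\le Mj$ and using (1), we obtain

$$\nu^-(q^--r_g^-)\,y_g(j)\le\nu^+(r_g^+-q^-)\,x_g(j)+O(\tau j).$$

The claim follows because $m_g(k)=m_g(j)+1$.

(c) Let $j<k$ be the last time in regime 2, which we may again assume to be large. Since $D_j\ge0$, equation (2) gives $m_2(j)\le(\kappa_1/\kappa_2)m_1(j)+O(\tau j)$. Now use $x_2(k)\le m_2(j)+1$ and (b), enlarging $L$. ∎

### A.3 The Lead of the Cautious Action

Let $I_k=Q_k+B_k$, and define the lead

$$Z_k=n_k(1,C)\,\big(I_k(1,C)-I_k(1,A)\big).$$

Then $Z_k\ge0$ when $\pi_k(1)=C$, and $Z_k\le0$ when $\pi_k(1)=A$.

**Lemma 6 (Growth of the Lead).** *For every $\eta>0$ there is $\mu>0$ such that the following holds for small $\tau$. Fix any $d'\ge0$. Let $k$ be large, with $m_1(k)\ge\eta k/2$, $D_k\le d'$ and $\pi_k(1)=C$.*

*(a) Both counts at state 1 are at least $\mu k$, and $Q_k(1,C)\le q^+-\mu$.*

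*(b) If iteration $k$ is ordinary, then, with increments taken at $(1,C)$,*

$$Z_{k+1}\ge Z_k+\Delta Y-(q^+-\mu)\Delta n-4M\tau.\tag{4}$$

*If it is exceptional, $Z$ falls by at most a constant depending only on the trap and $\eta$.*

*(c) If also $D_k\ge-d'$ and $n_k(2,C)\ge\tau k$, then $\pi_k(2)=A$.*

*Proof.* (a) For large $k$ we have $d'\le\tau k$. Equation (2) gives $m_2\ge m_1-O(\tau k)$. By Lemma 5(b), $x_2\ge\eta k/(2L)-O(\tau k)$.

Let $z$ count the iterations in regime 2 with $\pi_j(1)=C$. There are $z+y_1$ iterations in regime 2, so $z+y_1\ge x_2$. Lemma 5(a) then gives

$$z\ge(1-\kappa_2/\kappa_1)\,x_2-O(\tau k).$$

Thus $z/k$ is bounded below by a positive constant depending only on the trap and $\eta$. By (P2),

$$n_k(1,C)\ge\nu^-z-O(\tau k),\qquad q^+n_k(1,C)-Y_k(1,C)=\nu^-(q^+-q^-)z+O(\tau k).$$

Since $n_k(1,C)\le Mk$, both claims about $C$ follow. The bound on $n_k(1,A)$ follows from (1).

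(b) The change in $Q(1,C)$ is $(\Delta Y-Q_k(1,C)\Delta n)/n_{k+1}(1,C)$. Take $\tau\le\mu$, so that each bonus at state 1 changes by at most $\tau/k$. In an ordinary iteration, $Q(1,A)$ does not change.

Multiply the new difference of indices by $n_{k+1}(1,C)$, which lies between $n_k(1,C)$ and $2Mk$. The old difference is nonnegative, so (4) follows from (a). In an exceptional iteration, $Q(1,A)$ rises by at most $M/(\mu k)$, which costs at most a further $2M^2/\mu$.

(c) Suppose that $\pi_k(2)=C$. At both states, (S2) and (3) give $Q_k(g,A)\le Q_k(g,C)+\tau\le q^++O(\tau)$. By (1),

$$\nu^+(r_g^+-q^+)\,x_g\le\nu^-(q^+-r_g^-)\,y_g+O(\tau k).$$

Hence $x_g\le\frac23y_g+O(\tau k)$ by (P2). Adding the two inequalities in Lemma 5(a) gives

$$\kappa_1y_1+\kappa_2y_2\le\kappa_1x_1+\kappa_2x_2+O(\tau k)\le\tfrac23(\kappa_1y_1+\kappa_2y_2)+O(\tau k).$$

So $y_1$ and $x_1$ are $O(\tau k)$. For small $\tau$, this contradicts $m_1(k)\ge\eta k/2$. ∎

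Define a bounded function of the outcome $\omega_k$ by

$$\zeta_k=\Delta Y-(q^+-\mu)\Delta n-\mu\nu^+/2,$$

where the increments are those that $(1,C)$ would receive under $b^1$. For small $\tau$, we have $\mathbb E\zeta_k\ge\mu\nu^+/4$, and in regime 1 inequality (4) implies $Z_{k+1}\ge Z_k+\zeta_k$.

Call $j$ *active* if $m_1(j)\ge\eta j$. Call it *critical* if it is active, $\pi_j(1)=C$ and $0\le D_j\le d$.

**Lemma 7 (Critical Times Are Rare).** *Given $\eta$ and $d$, there is a constant $L'$ such that, for every integer $T\ge1$ and all small enough $\tau$, at most $L'k/T+O(\tau k)$ times before $k$ are critical.*

*Proof.* We use two kinds of outcome. By (P4), their probabilities are bounded below for small $\tau$.

- In a *boost*, every model reaches state 1 and all rewards are 1. Then $\Delta D=0$. Whenever (4) applies, $\Delta Y=\Delta n=M\ge2$, so $Z$ rises by at least $1-q^+$.
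- In a *push*, every model reaches state 2, and the rewards in model $i$ are 1 exactly when $b^1(i)<b^2(i)$. Then $D$ falls by $s=\|b^1-b^2\|_1/2>0$. Whenever (4) applies, $Z$ falls by at most $4M\tau$.

Let $e_k$ be the increment of $D$ that $\omega_k$ would produce under the policy that chooses $C$ at state 1 and $A$ at state 2. For small $\tau$, its mean is at most $-\kappa_2/2$. By Hoeffding's inequality and a union bound, there is $h>0$, independent of $T$ and $\tau$, with the following property. With probability at least $1/2$, all partial sums of the $e_k$ are below $h$ and all partial sums of the $\zeta_k$ are above $-h$.

Set $\ell_1=\lceil(h+1)/(1-q^+)\rceil$, $\ell_2=\lceil(d+h)/s\rceil$ and $\ell=\ell_1+\ell_2$. Let $E_j$ be the event that the outcomes starting at $j$ consist of $\ell_1$ boosts, then $\ell_2$ pushes, then $T$ outcomes whose partial sums obey these two bounds. This event is independent of the past. Its probability is at least some $p>0$ that does not depend on $T$ or $\tau$.

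Apply the strong law separately to each residue class modulo $\ell+T$. This gives

$$\#\{j<k:\ j\text{ critical and }E_j\}\ge p\,\#\{j<k:\ j\text{ critical}\}-o(k).\tag{5}$$

Call iteration $t$ *bad* if it is exceptional, or if $\pi_t(2)=C$ and $n_t(2,C)<\tau t$. Only $O(\tau k)$ iterations before $k$ are bad. To see this for the second kind, consider the last such $t$: by (P2), the number of earlier choices of $C$ at state 2 is at most $n_t(2,C)/\min(\nu^+,\nu^-)+O(\tau t)$. Consequently, only $O(\tau k)$ windows $[j,j+\ell+T)$ with $j<k$ contain a bad iteration.

Now let $j$ be large and critical, and suppose that $E_j$ holds and its window has no bad iteration. Throughout the window, $m_1(t)\ge\eta t/2$ and $|D_t|\le d'=d+\ell+T$. Lemma 6 therefore applies for as long as $C$ is chosen at state 1.

Take $4M\tau\ell_2\le1$. The boosts raise $Z$ to at least $h+1$, and the pushes leave it at least $h$. So $C$ remains chosen at state 1, and

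$$Z_{j+\ell}\ge h,\qquad D_{j+\ell}\le-h.$$

At a subsequent time $t$ in the window with $Z_t>0>D_t$, the regime is 1 and $\pi_t(1)=C$. Lemma 6(c) gives $\pi_t(2)=A$. Hence $\Delta D_t=e_t$ and $\Delta Z_t\ge\zeta_t$. By induction and the definition of $E_j$, we have $Z_t>0>D_t$ on all of $[j+\ell,j+\ell+T]$. None of these times is critical.

A block of $T$ consecutive times can therefore contain at most $\ell$ such $j$. The left side of (5) is at most $\ell k/T+O(\tau k)$, and we may take $L'=\ell/p$. ∎

### A.4 The Potential Function

Let $\gamma=(\kappa_1-\kappa_2)/2$.

**Lemma 8 (Revivals Are Short).** *For every $\eta>0$ and small enough $\tau$, if $k_0$ is large and every time in $[k_0,k)$ is active, then*

$$x_1(k)-x_1(k_0)\le\frac2\gamma[-D_{k_0}]_++\eta k.$$

*Proof.* Put $K=4(1+\gamma)/(\mu\nu^+)$ and $X_j=D_j+K[Z_j]_+$. Divide the iterations in $[k_0,k)$ into four types.

1. *Ordinary, with $\pi_j(1)=A$.* Here $X_j=D_j$, so $X_{j+1}\ge X_j+\xi_j$ with $\xi_j=\Delta D_j$.
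2. *Ordinary, with $\pi_j(1)=C$ and $\sigma_j=1$.* By Lemma 6(b), $X_{j+1}\ge X_j+\xi_j$ with $\xi_j=\Delta D_j+K\zeta_j$.
3. *Any iteration with $\pi_j(1)=C$ and $\sigma_j=2$.* Here $D_j\ge0$ and $X_{j+1}\ge D_j-1$.
4. *The remaining iterations, which are exceptional.* If $\pi_j(1)=A$, then $X$ falls by at most 1. Otherwise $\sigma_j=1$, and Lemma 6(b) bounds the fall by a constant.

In types 1 and 2, for small $\tau$, the conditional mean of $\xi_j$ is at least $\gamma$. Also $|\xi_j|\le\Lambda$, where $\Lambda$ depends only on the trap and $\eta$.

Choose $\lambda>0$ with $\Lambda(e^{\lambda\Lambda}-1)\le\gamma/2$, and define

$$\psi(u)=e^{-\lambda[u]_+},\qquad \phi(u)=\int_u^\infty\psi(v)\,dv.$$

The function $\phi$ is positive, decreasing and 1-Lipschitz, and $\phi(u)\le1/\lambda+[-u]_+$. For $|v|\le\Lambda$ we have $|\psi(u+v)-\psi(u)|\le(e^{\lambda\Lambda}-1)\psi(u)$. Thus in types 1 and 2,

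$$\phi(X_{j+1})-\phi(X_j)\le-\psi(X_j)\,(\xi_j-\gamma/2).$$

By the strong law, these iterations contribute at most $-\frac\gamma2\sum_j\psi(X_j)+o(k)$ in total. The error is uniform in $k_0$, because it is a difference of two partial sums of one martingale. Every ordinary iteration counted by $x_1$ has type 1 and $X_j=D_j\le0$, so it has $\psi(X_j)=1$.

An iteration of type 3 increases $\phi(X)$ by at most $\phi(d-1)$ if $D_j>d$. Otherwise it is critical, and the increase is at most $\phi(-1)$. Type 4 contributes $O(\tau k)$ in total.

The sum of all the changes is at least $-\phi(X_{k_0})\ge-1/\lambda-[-D_{k_0}]_+$. With Lemma 7, we obtain

$$\frac\gamma2\big(x_1(k)-x_1(k_0)\big)\le[-D_{k_0}]_++\Big(\phi(d-1)+\frac{\phi(-1)L'}{T}\Big)k+O(\tau k).$$

The function $\phi$ does not depend on $d$, $T$ or $\tau$. Choose $d$ large, then $T$ large, then $\tau$ small, so that the terms after $[-D_{k_0}]_+$ sum to at most $\gamma\eta k/2$. ∎

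*Proof of Proposition 4.* Fix $\eta>0$ and a small enough $\tau$. Let $k_*$ be a time beyond which all the preceding estimates hold. For $k>k_*$, let $k_0\in[k_*,k]$ be the least time such that all of $[k_0,k)$ is active.

Either $k_0=k_*$ or $k_0-1$ is inactive. In both cases $m_1(k_0)\le\eta k+1$ for large $k$. By (2) and Lemma 5(c),

$$[-D_{k_0}]_+\le\kappa_2L\eta k+O(\tau k).$$

Lemma 8 now gives

$$x_1(k)\le(2+2\kappa_2L/\gamma)\,\eta k+O(\tau k).$$

By Lemma 5(b) and (c), both $m_1(k)$ and $m_2(k)$ are at most

$$L^2(2+2\kappa_2L/\gamma)\,\eta k+O(\tau k).$$

The coefficient of $\eta k$ depends only on the trap. Choosing $\eta$ and then $\tau$ small makes this bound at most $\delta k$. ∎

### A.5 Proof of Theorem 1

Let $b^1$ and $b^2$ be the point masses on the two models. They are the only vertices of $\mathcal P$, so (P1) holds. Property (P4) is immediate.

The policy $\pi^C$ has equal value under both models. Switching to $A$ at state $g$ raises $V_g$ by $(1-\epsilon)(1-(g+3)\epsilon)$ and lowers the other value by $\epsilon^2$. Hence (P3) holds with

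$$\kappa_g=(1-\epsilon)(1-(g+3)\epsilon)+\epsilon^2.$$

The constants in (P2) are as follows.

| Estimator | $\nu^-$ | $\nu^+$ | $r_g^-$ | $q^-$ | $q^+$ | $r_g^+$ |
|---|---|---|---|---|---|---|
| RAMCP-F | $2\epsilon$ | $2(1-\epsilon)$ | $\epsilon$ | $2\epsilon$ | $3\epsilon$ | $1-g\epsilon$ |
| RAMCP-I | $1$ | $1$ | $2\epsilon^2$ | $4\epsilon^2$ | $6\epsilon(1-\epsilon)$ | $2(1-\epsilon)(1-g\epsilon)$ |

For $\epsilon\le1/10$, both rows have the required ordering and $q^+<1$. They also satisfy

$$\nu^-(q^+-r_g^-)\le0.6,\qquad \nu^+(r_g^+-q^+)\ge2(1-\epsilon)(1-5\epsilon)\ge0.9.$$

So the problem is a trap for both estimators. Since $\bar\pi_k(A\mid g)=m_g(k)/k$, Proposition 4 proves (b). Applying (b) to the unperturbed problem along a sequence $\delta\to0$ proves (a). ∎

### A.6 Proof of Theorem 2

Choose an edge $[b^1,b^2]$ of $\mathcal P$, and a vector $u$ such that the minimizers of $\langle b,u\rangle$ over $\mathcal P$ are exactly this edge. If $\mathcal P$ is a segment, take $u=0$. Beliefs sum to one, so after shifting and scaling we may assume $u\in[0,1]^M$.

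Distinct probability vectors are linearly independent. Hence there is $v\in\mathbb R^M$ with $\langle b^1,v\rangle=1$ and $\langle b^2,v\rangle=0$.

In every model, let states 1 and 2 each have probability $\epsilon$. With the remaining probability, model $i$ reaches a state whose single action pays 1 with probability $u_i$. The other reward probabilities in model $i$ are as follows.

| | $C$ | $A$ |
|---|---|---|
| State 1 | $\frac12+\epsilon(1+v_i)$ | $\frac12+6\epsilon v_i$ |
| State 2 | $\frac12+\epsilon(2-v_i)$ | $\frac12+5\epsilon(1-v_i)$ |

For small $\epsilon$, these lie in $(0,1)$, which gives (P4).

Under any rule, $U_k(i)/k$ is within $2\epsilon+o(1)$ of $u_i$. For small $\epsilon$, only $b^1$ and $b^2$ can eventually be minimizing vertices. The margin is strict, so this survives small perturbations and (P1) holds.

For both estimators, (P2) holds with $\nu^\pm=M\epsilon$ and

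$$r_g^-=\tfrac12,\quad q^-=\tfrac12+\epsilon,\quad q^+=\tfrac12+2\epsilon,\quad r_1^+=\tfrac12+6\epsilon,\quad r_2^+=\tfrac12+5\epsilon.$$

Since $\langle b^1-b^2,u\rangle=0$, property (P3) holds with $\kappa_1=5\epsilon^2$ and $\kappa_2=4\epsilon^2$. Proposition 4 gives $\bar\pi_k\to\pi^C$ under every selective rule.

Finally, $|V_i(\pi)-u_i|\le2\epsilon$ for every policy, so the minimum defining $\rho(\pi)$ is attained at $b^1$ or $b^2$. Always choosing $A$ improves on $\pi^C$ by $3\epsilon^2$ under $b^1$ and by $2\epsilon^2$ under $b^2$. Thus $\pi^C$ is suboptimal by at least $2\epsilon^2$. ∎

## B. Proof of Theorem 3

We use the following special case of Corollary 5 of Leslie and Collins (2006).

**Lemma 9 (Weakened Fictitious Play).** *In a finite two-player zero-sum game, suppose that mixed profiles satisfy*

$$f_{k+1}=\frac{k}{k+1}f_k+\frac{\beta_k+e_k}{k+1},$$

*where each component of $\beta_k$ is an $\epsilon_k$-best response to $f_k$ and $\epsilon_k\to0$. If $\sum_{k\le j\le Rk}\|e_j\|/(j+1)\to0$ for every $R>1$, then $f_k$ converges to the set of Nash equilibria.*

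The last condition holds when $e_k$ is bounded and vanishes outside a set of density zero.

*Proof of Theorem 3.* Let $\bar b_k$ be the average of $b_0,\dots,b_{k-1}$. For a history $h$, define

$$P_k(h)=\sum_i\bar b_k(i)\prod_tT_{\theta_i}(s_{t+1}\mid s_t,a_t),$$

where $T_{\theta_i}$ is the transition function of model $i$ and the product runs along $h$.

**Tree values.** Dividing by $p_j(ha)$ cancels the probability of selecting the actions in $ha$. The conditional means of the increments of $W(ha)$ and $W(has')$ therefore sum to $MkP_k(h)$ and $MkP_k(has')$.

In iteration $j$, the second moments are $O(\sqrt{j+2})$. Since $\sum_{j\ge1}\sqrt{j+2}/j^2<\infty$, the martingale strong law gives

$$\frac{W_k(ha)}{Mk}-P_k(h)\to0,\qquad \frac{W_k(has')}{Mk}-P_k(has')\to0.$$

The transition estimate $\hat p_k(s'\mid h,a)$ lies in $[0,1]$, with $0/0=0$. It follows that $P_k(h)\hat p_k(s'\mid h,a)-P_k(has')\to0$.

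Define the unnormalized Bayes-optimal values under $\bar b_k$ by

$$S_k(h,a)=\sum_{s'}\Big(P_k(has')R(s,a,s')+\max_{a'}S_k(has',a')\Big),$$

where $s$ is the last state of $h$, $R$ is the reward function, and the maximum is zero at the horizon. Backward induction gives $P_k(h)Q_k(h,a)-S_k(h,a)\to0$.

**The agent's response.** By telescoping, the loss of $\pi_k$ relative to a best response to $\bar b_k$ is

$$\sum_{h\text{ consistent with }\pi_k}\Big(\max_aS_k(h,a)-S_k(h,\pi_k(h))\Big).$$

A history that is impossible in every model contributes zero. For any other history, once the selected action has been tried, its term is at most $B_k(h,\pi_k(h))+o(1)$.

Fix such a history $h$ and an action $a$. Each iteration whose policy $\pi_j$ prescribes all the actions in $ha$ visits $ha$ with probability bounded below. Consider those iterations $j<k$ for which, in addition, $ha$ has had at most $\sqrt j$ visits. The strong law, applied at the last of them, shows that they number $o(k)$.

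The tree is finite. Outside a set of iterations of density zero, every relevant bonus is therefore at most $c\,(\ln(Mk)/\sqrt k)^{1/2}$. On these iterations, $\pi_k$ is an $o(1)$-best response to $\bar b_k$.

**The adversary's response.** Exploratory iterations have density zero, so the strong law gives $U_k(i)/k-V_i(\bar\pi_k)\to0$. Hence $b_k$ is an $o(1)$-best response to $\bar\pi_k$.

Apply Lemma 9 along each sample path, in the game between deterministic policies and vertices of $\mathcal P$. On the density-zero set, let $e_k$ be the difference between the profile played and a best response. The average strategies approach the equilibrium set, so $\rho(\bar\pi_k)\to\max_\pi\rho(\pi)$. ∎
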